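# Finite-sample false discovery control and sharp detection boundaries for matrix-valued predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of active rows, columns and elements of a $p\times q$ matrix normal predictor when both covariance factors and the law of the response are unknown. Yan, Zhang & Zhao (2026) proved asymptotic false discovery rate (FDR) control for rows and columns under regularity, growth and signal conditions. We give a procedure that controls the FDR in finite samples, for all covariance factors and all response laws. It also controls the element-wise FDR for every pattern of active elements, a problem left open in that work. The construction rests on exact reflection identities for least squares fits on small blocks of observations. When $p\asymp q\to\infty$ and $n\gg\log^2p$, the procedure finds almost all of $s=o(p)$ active rows once their squared standardized signal exceeds $(2+\varepsilon)\sqrt{q\log(p/s)}/n$. For elements the threshold is $(2+\varepsilon)\log(pq/s)/n$. Lower bounds in sparse linear models show that neither constant can be reduced, even with known covariances.

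**Keywords:** E-values, mirror statistics, matrix normal distribution, minimax variable selection

## 1 Introduction

Many experiments record a matrix for each subject, such as electrodes by time points in electroencephalography (Li et al. 2010). The analyst wants to know which rows, columns or entries carry information about an outcome. The number of entries often far exceeds the number of subjects, and a credible model for the outcome is seldom available.

Zhao & Leng (2014) selected rows and columns by penalization in a linear model, and Li & Dong (2021) gave model-free tests in fixed dimensions. The closest work to ours is Yan, Zhang & Zhao (2026), abbreviated YZZ. They threshold inner products of estimates from two halves of the data, building on the mirror statistics of Dai et al. (2023) and Zhao & Xing (2022). Their main result, Theorem 3.3, bounds the limit superior of the row and column FDR by the nominal level. It requires five assumptions, including one on a set of strong signals, and a growth condition $s_1\log p\vee s_2\log q=o(\sqrt n)$. Their element-wise result further requires the active entries to form a submatrix. Our comparisons use the main text of YZZ, since we have not had access to its supplement.

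We observe $n$ independent copies of $(Y,\mathbf X)$, where

$$\mathbf X\sim\mathcal{MN}_{p,q}(\mathbf 0,\mathbf U,\mathbf V),\qquad \text{the law of } Y \text{ given } \mathbf X \text{ is arbitrary}. \tag{1}$$

The positive definite matrices $\mathbf U$ and $\mathbf V$ are unknown. We consider three families of hypotheses:

$$\begin{aligned}
\mathcal H_j^L&:\ Y\perp\!\!\!\perp \mathbf X_{j\cdot}\mid\text{the other rows},\\
\mathcal H_k^R&:\ Y\perp\!\!\!\perp \mathbf X_{\cdot k}\mid\text{the other columns},\\
\mathcal H_{jk}^E&:\ Y\perp\!\!\!\perp X_{jk}\mid\text{the other entries}.
\end{aligned}\tag{2}$$

Because $\mathbf X$ has a positive density, these are the hypotheses (2) and (8) of YZZ. Within a family, let $\mathcal I$ index the false hypotheses and $\mathcal R$ the rejected ones. Define

$$\mathrm{FDP}=\frac{|\mathcal R\setminus\mathcal I|}{|\mathcal R|\vee1},\qquad \mathrm{FNP}=\frac{|\mathcal I\setminus\mathcal R|}{|\mathcal I|\vee 1},$$

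and write FDR and FNR for their expectations.

**Finite-sample methods.** Model-X knockoffs (Candès et al. 2018) and the betting tests of Shaer et al. (2023) are exact when the predictor law is known. Unknown Gaussian parameters can be removed by conditioning on a sufficient statistic. Applied to $\mathrm{vec}(\mathbf X)$, however, the conditional knockoffs of Huang & Janson (2020) need $n>2pq$. The conditional randomization test of Lin et al. (2026) needs $n>(p-1)q$ for a single row. Both have versions for smaller samples, which require a supplied sparse graph. The general procedure of Wen et al. (2026) avoids a predictor model, but its guarantee is asymptotic and uses a signal condition. Exact marginal symmetry of mirror statistics would not settle the matter either, since Zhang (2026) shows that mirror thresholds can fail badly under dependence.

**Contributions.** To our knowledge, the following are the first finite-sample FDR guarantees for (1) that come with optimal power when $n$ is much smaller than $p$ and $q$.

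- We control the row and column FDR in finite samples, assuming only (1). No condition is placed on sparsity, eigenvalues, moments of $Y$, dependence or signals (Theorem 3.3).
- We obtain the same guarantee for elements, whatever the pattern of active entries (Theorem 3.5).
- We determine the detection boundary for all three families, including its constant, and the procedure attains it (Theorems 4.2 and 4.3). For $p\asymp q$ the growth condition is just $\log p=o(\sqrt n)$.
- We show that the statistic of YZZ misses the row boundary by a factor of at least $\sqrt2$ (Proposition 4.4). We also show that our growth condition is necessary up to a squared logarithm (Proposition 4.5).

**Notations.** We write $\boldsymbol\Omega=\mathbf U^{-1}$, $\boldsymbol\Gamma=\mathbf V^{-1}$ and $\rho=(p\vee q)/(p\wedge q)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. The vector $\mathbf e_j$ is the $j$-th standard basis vector, $\preceq$ is the Loewner order, and $x^+$ and $x^-$ are the positive and negative parts of $x$. Proofs are given in the Supplement that follows the references.

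## 2 Problem setup

Put $\boldsymbol\omega_j=\boldsymbol\Omega\mathbf e_j/\Omega_{jj}$ and $\boldsymbol\gamma_k=\boldsymbol\Gamma\mathbf e_k/\Gamma_{kk}$. The residuals of row $j$, column $k$ and entry $(j,k)$ after regression on the rest of $\mathbf X$ are $\boldsymbol\omega_j^T\mathbf X$, $\mathbf X\boldsymbol\gamma_k$ and $\boldsymbol\omega_j^T\mathbf X\boldsymbol\gamma_k$. Each family has $m$ hypotheses, and each hypothesis has a standardized residual $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_d)$.

| Family | $m$ | $d$ | $\boldsymbol\xi$ |
|---|---|---|---|
| Rows | $p$ | $q$ | $\Omega_{jj}^{1/2}\boldsymbol\Gamma^{1/2}\mathbf X^T\boldsymbol\omega_j$ |
| Columns | $q$ | $p$ | $\Gamma_{kk}^{1/2}\boldsymbol\Omega^{1/2}\mathbf X\boldsymbol\gamma_k$ |
| Elements | $pq$ | $1$ | $(\Omega_{jj}\Gamma_{kk})^{1/2}\boldsymbol\omega_j^T\mathbf X\boldsymbol\gamma_k$ |

Fix a real transformation $h$ of the response. When the moments exist, the *strength* of a hypothesis is

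$$\theta=\|\boldsymbol\mu\|^2/\sigma^2,\qquad \boldsymbol\mu=\mathrm E[h(Y)\boldsymbol\xi],\qquad \sigma^2=\lambda_{\max}\big(\mathrm E[h(Y)^2\boldsymbol\xi\boldsymbol\xi^T]\big). \tag{3}$$

It vanishes under the null. For rows and $h(y)=y$, the vector $\boldsymbol\mu$ is a standardized row of $\boldsymbol\Omega\,\mathrm E[Y\mathbf X]$, the matrix that YZZ estimate. Strength enters only our power results.

Validity will come from two reflections,

$$\mathbf R_j=\mathbf I-2\mathbf e_j\boldsymbol\omega_j^T,\qquad \mathcal T_{jk}(\mathbf X)=\mathbf X-2(\boldsymbol\omega_j^T\mathbf X\boldsymbol\gamma_k)\,\mathbf e_j\mathbf e_k^T .$$

They depend on unknown parameters and are used only in proofs.

**Lemma 2.1.** *Both $\mathbf R_j\mathbf X$ and $\mathcal T_{jk}(\mathbf X)$ have the law of $\mathbf X$. Under $\mathcal H^L_j$, $(Y,\mathbf R_j\mathbf X)\overset d=(Y,\mathbf X)$. Under $\mathcal H^E_{jk}$, $(Y,\mathcal T_{jk}(\mathbf X))\overset d=(Y,\mathbf X)$.*

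Finally, define the chi-square rate function

$$I_d(\tau)=\tfrac12\{\tau-d\log(1+\tau/d)\},\qquad\tau\ge0,$$

and let $\tau_d$ be its inverse. Then $\tau_d(L)\sim2\sqrt{dL}$ when $L/d\to0$, and $\tau_d(L)\sim 2L$ when $L/d\to\infty$.

## 3 Multiple testing using sequential mirror statistics

### 3.1 Row and column testing

Set aside a pilot sample of size $n_0\ge0$, and compute from it any positive definite matrices $\widehat{\boldsymbol\Omega}$ and $\widehat{\boldsymbol\Gamma}$. From the remaining data form $B\ge2$ disjoint blocks. Block $b$ has two fitting parts $\mathcal D_b^L$ and $\mathcal D_b^R$, each of size $n_1\ge\rho$, and an evaluation part $\mathcal D_b$ of size $n_2\ge1$. If $n$ is too small for this, nothing is rejected. Within each block compute

$$\widehat{\boldsymbol\omega}_j=\underset{\mathbf w:\,w_j=1}{\arg\min}\sum_{i\in\mathcal D^L_b}\mathbf w^T\mathbf X_i\widehat{\boldsymbol\Gamma}\mathbf X_i^T\mathbf w,\qquad
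\widehat{\boldsymbol\gamma}_k=\underset{\mathbf w:\,w_k=1}{\arg\min}\sum_{i\in\mathcal D^R_b}\mathbf w^T\mathbf X_i^T\widehat{\boldsymbol\Omega}\mathbf X_i\mathbf w, \tag{4}$$

and $\mathbf M_b=n_2^{-1/2}\sum_{i\in\mathcal D_b}h(Y_i)\mathbf X_i$. Both quadratic forms are almost surely positive definite, because $n_1q\ge p$ and $n_1p\ge q$. For a square predictor, one observation per fit is enough. The block scores for $\mathcal H_j^L$ and $\mathcal H_k^R$ are, respectively,

$$\mathbf Z_b=\widehat\Omega_{jj}^{1/2}\,\widehat{\boldsymbol\Gamma}^{1/2}\mathbf M_b^T\widehat{\boldsymbol\omega}_j,\qquad 
\mathbf Z_b=\widehat\Gamma_{kk}^{1/2}\,\widehat{\boldsymbol\Omega}^{1/2}\mathbf M_b\widehat{\boldsymbol\gamma}_k. \tag{5}$$

The fits in (4) may be very inaccurate, but their errors have an exact symmetry.

**Theorem 3.1.** *Conditionally on the pilot sample, the following hold.*

*(i) The vectors $\widehat{\boldsymbol\omega}_j-\boldsymbol\omega_j$ and $\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k$ are symmetric about zero.*

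*(ii) For a true row or column hypothesis, $\mathbf Z_1,\dots,\mathbf Z_B$ are independent and symmetric about zero.*

Sign arguments of this kind are classical for generalized least squares (Kakwani 1967). Inference from independent block estimates appears in Ibragimov & Müller (2010) and Kuchibhotla et al. (2024). What the matrix structure adds is that a block needs only about $\rho$ observations, however large $p$ and $q$ are.

We now compare each score with the direction of its predecessors. With $\mathbf S_b=\mathbf Z_1+\dots+\mathbf Z_b$ and $\mathbf 0/0=\mathbf 0$, define the *sequential mirror statistics*

$$T_b=\big\langle \mathbf S_b/\|\mathbf S_b\|,\ \mathbf Z_{b+1}\big\rangle,\qquad b=1,\dots,B-1 .$$

For $B=2$ this is a rescaled mirror statistic of the usual kind. Let $\kappa(x)=(x\vee(-\tfrac12))\wedge\tfrac16$. For an evidence level $\ell\ge1$ and a scale $c>0$, put $\tau=\tau_d(\ell)$ and

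$$\mathcal E(\ell,c)=\prod_{b=1}^{B-1}\{1+\kappa(a_bT_b/c)\},\qquad a_b=\Big(\frac{\tau}{B}\cdot\frac{b\tau}{b\tau+Bd}\Big)^{1/2}. \tag{6}$$

Products of this form, with a direction learned from the past, come from testing by betting (Shaer et al. 2023, Shekhar & Ramdas 2024). We average over $\ell$ and $c$. Let $r_\ell=\lceil\log(\ell+1)\rceil$ and $\mathcal C_\ell=\{e^{i/r_\ell}:i\in\mathbb Z,\ |i|\le r_\ell^2\}$, and set

$$\mathcal E=\sum_{\ell=1}^B\frac1{\ell(\ell+1)|\mathcal C_\ell|}\sum_{c\in\mathcal C_\ell}\mathcal E(\ell,c). \tag{7}$$

Call a random vector *balanced* if four random vectors with its law can be coupled so that their sum is zero. This is a case of complete mixability (Wang & Wang 2011). A symmetric vector is balanced, as $(\mathbf Z,-\mathbf Z,\mathbf Z,-\mathbf Z)$ shows. The weaker notion is needed for elements, and it explains the unequal limits in $\kappa$.

**Lemma 3.2.** *If the scores are independent and balanced given the pilot sample, then $\mathrm E[\mathcal E]\le1$.*

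We finish with the e-BH rule of Wang & Ramdas (2022).

**Algorithm 1: Multiple testing by sequential mirror statistics**

1. Compute the pilot matrices, the fits (4) and the block scores.
2. Compute (7) for each of the $m$ hypotheses, and sort the values as $\mathcal E_{(1)}\ge\dots\ge\mathcal E_{(m)}$.
3. Find the largest $r$ with $\mathcal E_{(r)}\ge m/(\alpha r)$, taking $r=0$ if there is none.
4. Reject the $r$ hypotheses with the largest values.

**Theorem 3.3.** *Assume (1). For every $n,p,q$, every $\mathbf U,\mathbf V$, every law of $Y$ given $\mathbf X$, every $h$, every pilot estimator and every $\alpha\in(0,1)$, Algorithm 1 with the scores (5) satisfies*

$$\mathrm{FDR}^L\le\alpha,\qquad\mathrm{FDR}^R\le\alpha ,$$

*where the superscripts refer to the row and column families.*

**Remark 3.4.** The row guarantee extends beyond (1). Suppose the observations are independent and $\mathbf X_i=\mathbf U^{1/2}\mathbf W_i$, where $\mathbf W_i$ has a density invariant under left multiplication by orthogonal matrices. Call a row null if it is null for every observation. Since $\mathbf U^{-1/2}\mathbf R_j\mathbf U^{1/2}$ is orthogonal, the row part of Lemma 2.1 still holds, and the proof is unchanged. This covers matrix $t$ predictors and column covariances that differ between subjects.

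### 3.2 Element-wise testing

For $\mathcal H^E_{jk}$ we use the scalar score

$$Z_b=(\widehat\Omega_{jj}\widehat\Gamma_{kk})^{1/2}\,\widehat{\boldsymbol\omega}_j^T\mathbf M_b\widehat{\boldsymbol\gamma}_k. \tag{8}$$

It contains a product of two estimation errors, so the symmetry argument of Theorem 3.1 does not apply to it. However, the two errors and the residual of entry $(j,k)$ can be reflected separately. Four of the resulting versions of the score add to zero.

**Theorem 3.5.** *Under $\mathcal H_{jk}^E$, the scores (8) are independent and balanced given the pilot sample. Consequently, in the generality of Theorem 3.3, Algorithm 1 applied to the $pq$ hypotheses $\mathcal H^E_{jk}$ has FDR at most $\alpha$.*

For example, the active entries may lie along a diagonal. In that case, intersecting the active rows with the active columns returns mostly inactive entries.

## 4 Power and optimality

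### 4.1 The detection boundary

We now consider sequences of models indexed by $n$. The covariance factors remain unrestricted.

**Assumption 4.1.** We have $p\wedge q\to\infty$ and $\rho\log^2(pq)=o(n)$. For a fixed $K$, $K^{-1}\le\|h(Y)\|_2\le\|h(Y)\|_5\le K$.

As pilot we take the matrix normal maximum likelihood estimator, or identity matrices if it does not exist. We set

$$\begin{gathered}B=\lceil\log^2(pq)\rceil,\qquad \eta=(\rho B/n)^{1/2}+(p\wedge q)^{-1/2},\\ n_0=\lceil\eta n\rceil,\qquad n_1=\lceil\eta n/B\rceil,\qquad n_2=\lfloor(n-n_0)/B\rfloor-2n_1.\end{gathered}\tag{9}$$

These choices depend only on $(n,p,q)$. Since $\eta\to0$, the pilot and the fits use a vanishing fraction of the sample.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, use (9), and fix $\varepsilon>0$. In any of the three families, let $\mathcal S$ be a nonrandom set of $s\ge1$ hypotheses. Let $L\to\infty$ satisfy $\log(m/s)\le L\le\log(pq)$, and let $\log(1/\alpha)=o(L)$. If every hypothesis in $\mathcal S$ has*

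$$n\theta\ge(1+\varepsilon)\,\tau_d(L),$$

*then $\mathrm E|\mathcal R\cap\mathcal S|/s\to1$.*

When $|\mathcal I|=s=o(m)$, we may take $\mathcal S=\mathcal I$, $L=\log(m/s)$ and $\alpha=1/L$. This gives $\mathrm{FDR}+\mathrm{FNR}\to0$. When $s\asymp m$ and $\alpha$ is fixed, it suffices that $n\theta/\sqrt d\to\infty$ uniformly over $\mathcal S$.

For the converse, let $\mathcal P(s,\theta)$ consist of the models

$$\mathbf U=\mathbf I,\quad\mathbf V=\mathbf I,\quad Y=\langle\mathbf C,\mathbf X\rangle+\text{independent centered Gaussian noise},\quad \mathrm{Var}(Y)=1,$$

in which exactly $s$ hypotheses of the family are false, each with strength $\theta$ for $h(y)=y$.

**Theorem 4.3.** *In any of the three families, suppose $L=\log(m/s)\to\infty$, $L^2=o(n)$ and $s\,\tau_d(L)=o(n)$. If $n\theta=(1-\varepsilon)\tau_d(L)$ for a fixed $\varepsilon\in(0,1)$, then*

$$\inf_{\mathcal R}\ \sup_{\mathcal P(s,\theta)}(\mathrm{FDR}+\mathrm{FNR})\to1,$$

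*where the infimum is over all procedures.*

The condition $s\tau_d(L)=o(n)$ says that, at the boundary, the predictor explains a vanishing fraction of the variance of $Y$. In this regime the two theorems locate the boundary at $n\theta=\tau_d\{\log(m/s)\}$. For $p\asymp q$ it is

$$n\theta\sim2\sqrt{q\log(p/s)}\ \text{ for rows},\qquad n\theta\sim2\log(pq/s)\ \text{ for elements}.$$

To first order, therefore, nothing is lost through unknown covariances or through insisting on finite-sample validity.

In Gaussian sequence models, the sharp scalar boundary is known (see Abraham et al. 2024), and Butucea et al. (2023) give the group boundary up to constants. Theorem 4.3 has to deal also with information in the conditional covariance of $\mathbf X$ given $Y$, including when $n\ll d$.

### 4.2 Comparison with two-fold splitting and the role of the sample size

With the true precision matrix $\boldsymbol\Omega=\mathbf I$ and even $n$, the statistic $u_j$ of YZZ is the inner product of the two half-sample means of $Y\mathbf X_{j\cdot}$.

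**Proposition 4.4.** *Consider rows and any sequence of models in $\mathcal P(s,\theta)$ with $\theta\to0$, $L=\log(p/s)\to\infty$ and $L=o(q)$. Suppose $n\theta\le(1-\varepsilon)2\sqrt{2qL}$ for a fixed $\varepsilon\in(0,1)$. Then every rule $\{j:u_j>\hat t\}$ with a data-dependent threshold $\hat t$ has $\liminf(\mathrm{FDR}+\mathrm{FNR})\ge1$.*

Suppose Assumption 4.1 also holds and $n\theta/\sqrt{qL}$ tends to a limit in $(2,2\sqrt2)$. Then Algorithm 1 with $\alpha=1/L$ has risk tending to zero. Thresholding $u_j$ is asymptotically no better than rejecting nothing.

The next result shows that the factor $\rho$ in Assumption 4.1 cannot be removed.

**Proposition 4.5.** *Let $nq\le p-2$, and suppose a procedure has row FDR at most $\alpha$ under every model (1). For each $\zeta>0$ there is a model with $Y=X_{11}+N(0,1)$, in which row 1 has strength $1/4$ for $h(y)=y$, and $\Pr(\mathcal R\neq\emptyset)\le2\alpha+\zeta$.*

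Transposition gives the same conclusion for columns when $np\le q-2$.

## 5 Discussions

Under a matrix normal design, FDR control for rows, columns and elements does not require accurate covariance estimates. Accuracy matters only for power, and a vanishing fraction of the sample provides enough of it to reach the minimax boundary.

Our guarantees concern Algorithm 1, and we do not claim finite-sample validity for the algorithm of YZZ. The power results are asymptotic, and we report no numerical study. The e-BH rule can be conservative, so mirror thresholds may find more signals at moderate sizes.

Several questions remain. There is a squared logarithm between Assumption 4.1 and Proposition 4.5. The row boundary refers to arbitrary coefficient directions, and sparsity within rows could lower it. Finally, as with the method of YZZ, our scores are not designed to detect symmetric links, for which $\theta=0$, although FDR control still holds for them.

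# Supplement

Statements about columns follow from those about rows by transposition.

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** We have $\mathbf U\boldsymbol\omega_j=\mathbf e_j/\Omega_{jj}$ and $\mathbf V\boldsymbol\gamma_k=\mathbf e_k/\Gamma_{kk}$. Hence the centered Gaussian vector $\boldsymbol\omega_j^T\mathbf X$ is independent of the rows other than $j$. Likewise, $\boldsymbol\omega_j^T\mathbf X\boldsymbol\gamma_k$ is independent of the entries other than $(j,k)$.

In each case, the residual and the remaining variables determine $\mathbf X$, because $\boldsymbol\omega_j^T\mathbf e_j=\boldsymbol\gamma_k^T\mathbf e_k=1$. The reflection negates the residual and fixes the remaining variables, so it preserves the law of $\mathbf X$. Under the null, the conditional law of $Y$ depends only on the fixed variables. The joint law is therefore preserved too. ∎

**Proof of Theorem 3.1.** Condition on the pilot, and write $\mathbf R=\mathbf R_j$. Then $\mathbf R^2=\mathbf I$, and $\mathbf R^T\mathbf w=\mathbf w-2\boldsymbol\omega_j$ whenever $w_j=1$. Thus $\mathbf w\mapsto-\mathbf R^T\mathbf w=2\boldsymbol\omega_j-\mathbf w$ is an involution of the constraint set in (4).

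Let $Q$ be the row objective in (4). Replacing each $\mathbf X_i$ in $\mathcal D_b^L$ by $\mathbf R\mathbf X_i$ turns $Q(\mathbf w)$ into $Q(-\mathbf R^T\mathbf w)$. The minimizer becomes

$$-\mathbf R^T\widehat{\boldsymbol\omega}_j=2\boldsymbol\omega_j-\widehat{\boldsymbol\omega}_j .$$

The replacement preserves the law of the predictors, which proves (i).

Under $\mathcal H^L_j$ we may make the same replacement in $\mathcal D_b$ without changing the joint law. Then $\mathbf M_b^T\widehat{\boldsymbol\omega}_j$ becomes

$$(\mathbf R\mathbf M_b)^T(-\mathbf R^T\widehat{\boldsymbol\omega}_j)=-\mathbf M_b^T\widehat{\boldsymbol\omega}_j.$$

The other factors in (5) depend only on the pilot, so the score is symmetric. Independence holds because the blocks are disjoint. ∎

**Proof of Lemma 3.2.** We first show that $x_1+\dots+x_4=0$ implies $\sum_i\kappa(x_i)\le0$. If every $x_i\ge-1/2$, this follows from $\kappa(x_i)\le x_i$. Otherwise one term equals $-1/2$, and each of the other three is at most $1/6$.

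Hence $\mathrm E\,\kappa(\langle\mathbf v,\mathbf Z\rangle)\le0$ for every balanced $\mathbf Z$ and fixed $\mathbf v$. The $b$-th factor in (6) is therefore positive, with conditional mean at most one given the pilot and $\mathbf Z_1,\dots,\mathbf Z_b$. It follows that $\mathrm E\,\mathcal E(\ell,c)\le1$. The weights in (7) add to at most one. ∎

**Proof of Theorem 3.3.** By Theorem 3.1 and Lemma 3.2, the value $\mathcal E_j$ of each true hypothesis has mean at most one. Every rejected hypothesis has $\mathcal E_j\ge m/(\alpha|\mathcal R|)$. As in Wang & Ramdas (2022), this gives

$$\mathrm{FDP}\le\frac\alpha m\sum_{j\notin\mathcal I}\mathcal E_j.$$

Taking expectations finishes the proof. ∎

**Proof of Theorem 3.5.** Condition on the pilot. Put $\boldsymbol\delta=\widehat{\boldsymbol\omega}_j-\boldsymbol\omega_j$, $\boldsymbol\delta'=\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k$, $\mathbf M=\mathbf M_b$ and $\mathbf M^*=\mathcal T_{jk}(\mathbf M)$. The variables $\boldsymbol\delta,\boldsymbol\delta',\mathbf M$ are independent, and the first two are symmetric by Theorem 3.1. Under the null, $\mathbf M^*\overset d=\mathbf M$ by Lemma 2.1 and the linearity of $\mathcal T_{jk}$.

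Let $F(\boldsymbol\delta,\boldsymbol\delta',\mathbf M)=(\boldsymbol\omega_j+\boldsymbol\delta)^T\mathbf M(\boldsymbol\gamma_k+\boldsymbol\delta')$. The four terms on the left below all have the same law:

$$\begin{aligned}
F(\boldsymbol\delta,\boldsymbol\delta',\mathbf M)+F(-\boldsymbol\delta,-\boldsymbol\delta',\mathbf M)&=2\boldsymbol\omega_j^T\mathbf M\boldsymbol\gamma_k+2\boldsymbol\delta^T\mathbf M\boldsymbol\delta',\\
F(-\boldsymbol\delta,\boldsymbol\delta',\mathbf M^*)+F(\boldsymbol\delta,-\boldsymbol\delta',\mathbf M^*)&=2\boldsymbol\omega_j^T\mathbf M^*\boldsymbol\gamma_k-2\boldsymbol\delta^T\mathbf M^*\boldsymbol\delta'.
\end{aligned}$$

We have $\boldsymbol\omega_j^T\mathbf M^*\boldsymbol\gamma_k=-\boldsymbol\omega_j^T\mathbf M\boldsymbol\gamma_k$. Also $\boldsymbol\delta^T\mathbf M^*\boldsymbol\delta'=\boldsymbol\delta^T\mathbf M\boldsymbol\delta'$, because $\delta_j=0$. The four terms thus add to zero, and (8) is balanced. The blocks are independent, so the FDR bound follows as in Theorem 3.3. ∎

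## B Proof of Theorem 4.2

We have $2I_d(\tau)=\int_0^1 t\tau^2/(t\tau+d)\,dt$, and the integrand is increasing in $t$. Consequently

$$\frac{\tau^2}{4(\tau+d)}\le I_d(\tau)\le\frac{\tau^2}{2(\tau+d)},\qquad xI_d(\tau)\le I_d(x\tau)\le x^2I_d(\tau)\quad(x\ge1). \tag{10}$$

The tuning (9) gives

$$n_0\ge\rho B/\eta,\qquad n_1\ge\rho/\eta,\qquad \frac{n_2}{n_1(p\wedge q)}\le\eta,\qquad Bn_2=\{1-o(1)\}n. \tag{11}$$

We use the matrix normal spectral error bound of Franks et al. (2026), stated as Theorem 2.7 in an arXiv version, with their parameter $t$ equal to 1. It provides universal constants $C,c>0$ with the following property. Suppose $p\wedge q>1$ and

$$n_0\ge C\rho\max\{\log(p\vee q),\log^2(p\wedge q)\}.$$

Then, with probability at least $1-e^{-c(p\wedge q)}$, the maximum likelihood estimator satisfies

$$(1-\delta)\boldsymbol\Omega\preceq\widehat{\boldsymbol\Omega}\preceq(1+\delta)\boldsymbol\Omega,\qquad(1-\delta)\boldsymbol\Gamma\preceq\widehat{\boldsymbol\Gamma}\preceq(1+\delta)\boldsymbol\Gamma \tag{12}$$

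with $\delta=C(\rho/n_0)^{1/2}\log(p\wedge q)$.

Here the factors are normalized by $(\det\boldsymbol\Omega)^{1/p}=(\det\boldsymbol\Gamma)^{1/q}$, and likewise for the estimates. The normalization affects neither $\boldsymbol\xi$ nor the scores. By (11), the event (12) holds with $\delta\le C\sqrt\eta$ and probability tending to one. Below, constants may depend on $K$.

**Lemma B.1.** *The number $\sigma$ in (3) is bounded away from zero and infinity. Conditionally on a pilot satisfying (12), and uniformly over hypotheses, the scores are i.i.d. with*

$$\|\mathrm E\mathbf Z_b\|^2\ge\{1-o(1)\}n_2\|\boldsymbol\mu\|^2,\quad \mathrm{Cov}(\mathbf Z_b)\preceq\{1+o(1)\}\sigma^2\mathbf I,\quad \sup_{\|\mathbf v\|=1}\|\langle\mathbf v,\mathbf Z_b-\mathrm E\mathbf Z_b\rangle\|_4\le C .$$

**Proof.** *Step 1: basic moments.* The matrix $\mathbf W=\mathbf U^{-1/2}\mathbf X\mathbf V^{-1/2}$ has independent standard normal entries. For fixed $\mathbf A$, Hölder's inequality gives

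$$\|h(Y)\langle\mathbf W,\mathbf A\rangle\|_4\le\|h(Y)\|_5\|\langle\mathbf W,\mathbf A\rangle\|_{20}\le C\|\mathbf A\|_F. \tag{13}$$

In particular $\sigma\le C$. Expanding the fourth power shows that a bound of the same form holds for a centered sum of $n_2$ independent copies divided by $\sqrt{n_2}$. By Bessel's inequality, $\bar{\mathbf A}=\mathrm E[h(Y)\mathbf W]$ has $\|\bar{\mathbf A}\|_F\le K$.

For a unit vector $\mathbf v$, the Cauchy–Schwarz inequality gives $\mathrm E[h(Y)^2\,1(|\mathbf v^T\boldsymbol\xi|\le t)]\le K^2\sqrt t$. Choose $t$ so that this bound equals $K^{-2}/2$. Then $\sigma^2\ge t^2K^{-2}/2$.

*Step 2: the fitting errors.* Let

$$\mathbf f=\Omega_{jj}^{1/2}\mathbf U^{1/2}\boldsymbol\omega_j,\qquad\boldsymbol\phi=\Omega_{jj}^{1/2}\mathbf U^{1/2}(\widehat{\boldsymbol\omega}_j-\boldsymbol\omega_j).$$

Then $\|\mathbf f\|=1$. The vector $\mathbf f+\boldsymbol\phi$ minimizes $\sum_{i\in\mathcal D_b^L}\mathbf w^T\mathbf W_i\mathbf G\mathbf W_i^T\mathbf w$ subject to $\langle\mathbf w,\mathbf f\rangle=1$. Here $\mathbf G=\mathbf V^{1/2}\widehat{\boldsymbol\Gamma}\mathbf V^{1/2}$ has eigenvalues in $[1-\delta,1+\delta]$.

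Use an orthonormal basis that begins with $\mathbf f$, and stack the $N=n_1q$ columns of these $\mathbf W_i$. Their first coordinates form $\mathbf x\in\mathbb R^N$ and the others form $\mathbf D\in\mathbb R^{N\times(p-1)}$. These two arrays are independent and standard normal. With $\bar{\mathbf G}=\mathbf I_{n_1}\otimes\mathbf G$, the coordinates of $\boldsymbol\phi$ in $\mathbf f^\perp$ are

$$-(\mathbf D^T\bar{\mathbf G}\mathbf D)^{-1}\mathbf D^T\bar{\mathbf G}\mathbf x .$$

Given $\mathbf D$, this vector is centered Gaussian with covariance at most $\frac{1+\delta}{1-\delta}(\mathbf D^T\mathbf D)^{-1}$. For a unit vector $\mathbf v$, the reciprocal of $\mathbf v^T(\mathbf D^T\mathbf D)^{-1}\mathbf v$ is $\chi^2_{N-p+2}$. Since $N\ge p/\eta$, we obtain $\|\mathbf v^T\boldsymbol\phi\|_4\le CN^{-1/2}$. Applying Minkowski's inequality to a sum of squares gives, for every fixed matrix $\mathbf A$ with $p$ rows,

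$$\mathrm E\boldsymbol\phi=\mathbf 0,\qquad\big\|\,\|\mathbf A^T\boldsymbol\phi\|\,\big\|_4\le C\|\mathbf A\|_F/\sqrt{n_1q}. \tag{14}$$

Define $\mathbf g$ and $\boldsymbol\phi'$ from $\boldsymbol\gamma_k$ and $\widehat{\boldsymbol\gamma}_k$ in the same way. The vector $\boldsymbol\phi'$ is independent of $\boldsymbol\phi$ and satisfies (14) with $p$ and $q$ interchanged.

*Step 3: the scores.* By (12), $\mathbf Z_b=\boldsymbol\Lambda\mathbf Z^\circ$, where $\boldsymbol\Lambda$ is fixed with singular values in $[1-\delta,1+\delta]$, and

$$\langle\mathbf v,\mathbf Z^\circ\rangle=n_2^{-1/2}\sum_{i\in\mathcal D_b}h(Y_i)\langle\mathbf W_i,\mathbf Q+\boldsymbol\Delta\rangle\qquad(\|\mathbf v\|=1).$$

For rows, $\mathbf Q=\mathbf f\mathbf v^T$ and $\boldsymbol\Delta=\boldsymbol\phi\mathbf v^T$. For elements, with $v=1$, we have $\mathbf Q=\mathbf f\mathbf g^T$ and $\boldsymbol\Delta=\boldsymbol\phi\mathbf g^T+\mathbf f\boldsymbol\phi'^T+\boldsymbol\phi\boldsymbol\phi'^T$.

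In both cases $\langle\mathbf W,\mathbf Q\rangle=\mathbf v^T\boldsymbol\xi$. The contribution of $\mathbf Q$ therefore has mean $\sqrt{n_2}\,\mathbf v^T\boldsymbol\mu$, variance at most $\sigma^2$, and centered $L^4$ norm at most $C$.

The matrix $\boldsymbol\Delta$ is centered and independent of $\mathcal D_b$, so its contribution has mean zero. By (14), used twice for the product term,

$$\big\|\,\|\boldsymbol\Delta\|_F\big\|_4\le C\sqrt{\rho/n_1},\qquad\|\langle\bar{\mathbf A},\boldsymbol\Delta\rangle\|_4\le C/\sqrt{n_1(p\wedge q)} .$$

Condition on $\boldsymbol\Delta$, center the sum, and use (13) and (11). The $L^4$ norm of the contribution of $\boldsymbol\Delta$ is then at most

$$C\big\|\,\|\boldsymbol\Delta\|_F\big\|_4+\sqrt{n_2}\,\|\langle\bar{\mathbf A},\boldsymbol\Delta\rangle\|_4\le C\sqrt\eta .$$

The three assertions follow. ∎

**Lemma B.2.** *Let $\mathbf Z_1,\dots,\mathbf Z_B$ be i.i.d. in $\mathbb R^d$ with mean $\boldsymbol\nu$, covariance at most $\mathbf I$, and $\sup_{\|\mathbf v\|=1}\|\langle\mathbf v,\mathbf Z_1-\boldsymbol\nu\rangle\|_4\le C$. Suppose $\ell\to\infty$, $\ell=o(B)$ and $B\|\boldsymbol\nu\|^2\ge\tau=\tau_d(\ell)$. Then, for any sequence of dimensions $d$,*

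$$\log\mathcal E(\ell,1)\ge\{1-o_P(1)\}\ell .$$

**Proof.** The sum $\sum_{b<B}a_b^2$ is a left Riemann sum for the integral representing $2I_d(\tau)=2\ell$. By (10),

$$\max_ba_b^2\le4\ell/B\to0,\qquad 2\ell-4\ell/B\le\sum_{b<B}a_b^2\le2\ell. \tag{15}$$

The function $\psi=\log(1+\kappa)$ is nondecreasing and 2-Lipschitz. It satisfies $\psi(y)\ge y-y^2/2-C|y|^3$ for all real $y$. This follows from Taylor's theorem when $|y|\le1/6$, and from $\psi\ge-\log2$ otherwise.

Write $T_b=v_b+\zeta_b$, where $v_b=\langle\mathbf S_b/\|\mathbf S_b\|,\boldsymbol\nu\rangle$. Given $\mathbf Z_1,\dots,\mathbf Z_b$, the variable $\zeta_b$ has mean zero, variance at most one and bounded fourth moment. We have

$$\psi(a_bT_b)\ge\psi(a_b^2+a_b\zeta_b)-2a_b(a_b-v_b)^+ .$$

The first term on the right has conditional mean at least $a_b^2/2-Ca_b^3$ and conditional variance at most $4a_b^2$. By (15) and the orthogonality of martingale differences, these terms add to at least $\{1-o_P(1)\}\ell$.

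It remains to show that $\sum_ba_b\mathrm E(a_b-v_b)^+=o(\ell)$. We use the identity

$$(a_b-v_b)^+=v_b^-+(a_b-v_b^+)^+ .$$

Let $\mathbf N_b=\mathbf S_b-b\boldsymbol\nu$ and $g_b=\langle\mathbf N_b,\boldsymbol\nu\rangle/\|\boldsymbol\nu\|$. We always have $|v_b|\le\|\boldsymbol\nu\|$, and $v_b<0$ forces $g_b<-b\|\boldsymbol\nu\|$. Hence $v_b^-\le|g_b|/b$. Since $\mathrm Eg_b^2\le b$,

$$\sum_ba_b\mathrm Ev_b^-\le\max_ba_b\sum_bb^{-1/2}\le4\sqrt\ell .$$

For the other part, fix $t\in(0,1)$. The indices $b\le tB$ contribute at most $4t\ell$, by (15). For $b>tB$, put $x_b=b\|\boldsymbol\nu\|^2$. Then $x_b\ge b\tau/B\ge2t\ell\to\infty$. Direct calculation gives

$$\mathrm{Var}\langle\mathbf N_b,\boldsymbol\nu\rangle\le x_b,\qquad\mathrm E\|\mathbf N_b\|^2\le bd,\qquad\mathrm{Var}\|\mathbf N_b\|^2\le Cbd^2+2b^2d .$$

By Chebyshev's inequality, with probability bounds that are uniform in $b>tB$,

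$$\langle\mathbf S_b,\boldsymbol\nu\rangle=\{1+o_P(1)\}x_b,\qquad\|\mathbf S_b\|^2\le\{1+o_P(1)\}\,b(x_b+d).$$

The function $x\mapsto x/\sqrt{b(x+d)}$ is increasing and equals $a_b$ at $x=b\tau/B$. Thus $v_b\ge\{1-o_P(1)\}a_b$. Because $(a_b-v_b^+)^+\le a_b$, its expectation is $o(a_b)$, uniformly in $b>tB$. These indices contribute $o(\ell)$, and letting $t\downarrow0$ finishes the proof. ∎

**Proof of Theorem 4.2.** Condition on a pilot satisfying (12), and take any sequence of hypotheses from $\mathcal S$. Let $\ell=\lceil(1+\varepsilon/2)L\rceil$, so that $\ell\to\infty$ and $\ell=o(B)$.

The grid $\mathcal C_\ell$ has ratio $e^{1/r_\ell}\to1$ and endpoints $e^{\pm r_\ell}$. By Lemma B.1 it therefore contains a point $c=\{1+o(1)\}\sigma$ with $\mathrm{Cov}(\mathbf Z_b/c)\preceq\mathbf I$. By (10) and (11), for large $n$,

$$B\|\mathrm E\mathbf Z_b/c\|^2\ge\{1-o(1)\}n\theta\ge(\ell/L)\,\tau_d(L)\ge\tau_d(\ell).$$

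Lemma B.2 applied to $\mathbf Z_b/c$ gives $\log\mathcal E(\ell,c)\ge\{1-o_P(1)\}\ell$. The weight of this term in (7) is $e^{-O(\log\ell)}$. Hence, uniformly over $\mathcal S$,

$$\Pr\{\mathcal E\ge e^{(1+\varepsilon/4)L}\}\to1.$$

Let $s'$ count the hypotheses in $\mathcal S$ for which this event occurs. Then $\mathrm Es'/s\to1$. If $s'\ge s/2$ and $n$ is large, then

$$m/(\alpha s')\le2e^L/\alpha\le e^{(1+\varepsilon/4)L}.$$

So all $s'$ of these hypotheses are rejected. ∎

## C Proofs of the lower bounds

**Lemma C.1.** *Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^d$, and put $\mathbf b=\sqrt\vartheta\,\mathbf u$. Under $P_1$, given $\mathbf b$, let $(y_i,\mathbf x_i)_{i\le n}$ be i.i.d. with*

$$y_i\sim N(0,1),\qquad \mathbf x_i\mid y_i\sim N(y_i\mathbf b,\mathbf I-\mathbf b\mathbf b^T).$$

*Under $P_0$, let all coordinates be independent standard normal. Put $\tau=n\vartheta$ and $J=I_d(\tau)$, and suppose $\vartheta\to0$, $J\to\infty$ and $J^2=o(n)$. For fixed $\zeta>0$, every sequence of tests with $P_0$-size at most $e^{-(1+\zeta)J}$ has $P_1$-power tending to zero.*

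**Proof.** *Step 1: rotation.* Rotate the sample index by an orthogonal matrix, chosen as a function of $\mathbf y$, whose first row is $\mathbf y^T/\|\mathbf y\|$. This gives vectors $\mathbf w,\mathbf z_2,\dots,\mathbf z_n$, which are standard normal under $P_0$. Under $P_1$ they are independent given $(\mathbf y,\mathbf b)$, with

$$\mathbf w\sim N(\|\mathbf y\|\mathbf b,\mathbf I-\mathbf b\mathbf b^T),\qquad\mathbf z_i\sim N(\mathbf 0,\mathbf I-\mathbf b\mathbf b^T).$$

Replace the conditional law of $\mathbf w$ by $N(\sqrt\tau\mathbf u,\mathbf I)$. The cost in total variation is at most $C\{\vartheta+\sqrt\vartheta\,\mathrm E|\|\mathbf y\|-\sqrt n|\}\to0$.

*Step 2: the $\mathbf z_i$ are uninformative.* For any mixing law of $\mathbf u$, a Gaussian integral gives the chi-square divergence of $(\mathbf z_i)$ from the standard normal law. For large $n$,

$$1+\chi^2=\mathrm E\,(1-\vartheta^2\langle\mathbf u,\mathbf u'\rangle^2)^{-(n-1)/2}\le\mathrm E\exp\{(\tau^2/n)\langle\mathbf u,\mathbf u'\rangle^2\}, \tag{16}$$

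where $\mathbf u$ and $\mathbf u'$ are independent draws from the mixing law.

If $d\le\tau$, then $\tau\le8J$ by (10). Applying (16) to the law of $\mathbf u$ given $\mathbf w$ yields $1+\chi^2\le\exp(64J^2/n)\to1$.

If $d>\tau$, then $\tau^2/d\le8J$, and $d\to\infty$ because $\tau\ge2J$. Put $r=\langle\mathbf u,\mathbf w\rangle/\|\mathbf w\|$. With probability tending to one, $\langle\mathbf u,\mathbf w\rangle^2\le2\tau$ and $\|\mathbf w\|^2\ge d/2$, so that $r^2\le4\tau/d$. Given $(\mathbf w,r)$,

$$\mathbf u=r\mathbf w/\|\mathbf w\|+\sqrt{1-r^2}\,\mathbf u_\perp,$$

where $\mathbf u_\perp$ is uniform on the unit sphere of $\mathbf w^\perp$. For two draws from this law,

$$\langle\mathbf u,\mathbf u'\rangle^2\le2r^4+2\langle\mathbf u_\perp,\mathbf u'_\perp\rangle^2.$$

The even moments of the last inner product are at most those of $N(0,1/(d-1))$. When $r^2\le4\tau/d$, (16) therefore gives

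$$1+\chi^2\le\exp\Big(\frac{32\tau^4}{nd^2}\Big)\Big\{1-\frac{4\tau^2}{n(d-1)}\Big\}^{-1/2}\to1 .$$

In both cases, the $\mathbf z_i$ can be replaced by independent standard normal vectors at a cost of $o(1)$ in total variation.

*Step 3: the remaining test.* Only $\mathbf w$ is now informative, and its likelihood ratio increases with $\|\mathbf w\|$. Choose $t>0$ with $(1+2t)^2<1+\zeta$. Consider the most powerful test that rejects when $\|\mathbf w\|^2\ge d+(1+t)\tau$.

Under the alternative, $\|\mathbf w\|^2$ has mean $d+\tau$ and variance $2d+4\tau$. This variance is $o(\tau^2)$ by (10), so the power tends to zero.

By Stirling's formula, the $\chi^2_d$ density at $x\ge d$ is at least $c\sqrt d\,x^{-1}e^{-I_d(x-d)}$. Integrate over $[d+(1+t)\tau,\,d+(1+2t)\tau]$ and use (10). The size of the test is at least

$$\frac{c\,t\tau\sqrt d}{d+(1+2t)\tau}\,e^{-(1+2t)^2J}.$$

The prefactor is bounded below, since $\tau/\sqrt d\to\infty$ and $d\ge1$. Thus the size eventually exceeds $e^{-(1+\zeta)J}$, and the Neyman–Pearson lemma completes the proof. ∎

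**Proof of Theorem 4.3.** Regard $\mathbf X$ as $m$ independent groups of $d$ coordinates. A group whose coefficient $\mathbf c$ has norm $\beta$ has $\boldsymbol\mu=\mathbf c$ and $\mathrm E[Y^2\boldsymbol\xi\boldsymbol\xi^T]=\mathbf I+2\mathbf c\mathbf c^T$. Its strength is therefore $\theta$ when $\beta^2=\theta/(1-2\theta)$. By assumption $s\beta^2\to0$.

We use a cell prior, as in Abraham et al. (2024). Form $s$ disjoint cells of $m'=\lfloor m/s\rfloor$ groups. Independently in each cell, choose one group uniformly and give it a uniformly distributed coefficient of norm $\beta$. All other coefficients are zero, and the noise variance is $1-s\beta^2$. Put

$$v=1-(s-1)\beta^2,\qquad\vartheta=\beta^2/v,\qquad k_0=(m')^{\varepsilon/4}.$$

Then $n\vartheta=\{1-\varepsilon+o(1)\}\tau_d(L)$. By (10), $J=I_d(n\vartheta)$ tends to infinity and is eventually at most $(1-\varepsilon/2)L$.

Fix a procedure and a cell. Let $A$ be the event that the active group of the cell is rejected and the cell contains at most $k_0$ rejections. We build a randomized test for Lemma C.1 as follows.

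1. Place the observed $\mathbf x_i$ in a uniformly chosen group $j$ of the cell.
2. Simulate all other groups, and draw the coefficients of the other cells from the prior.
3. Let $Y_i$ be $\sqrt v\,y_i$ plus the contribution of the other cells, and run the procedure.
4. Reject if $j\in\mathcal R$ and the cell has at most $k_0$ rejections.

Under $P_1$ this reproduces the model with its prior, so the power is $\Pr(A)$. Under $P_0$ the constructed data are independent of $j$, so the size is at most

$$k_0/m'=e^{-(1-\varepsilon/4)L+o(1)}.$$

Lemma C.1 gives $\Pr(A)\to0$, uniformly over cells and procedures.

Let $N_A$ be the number of cells in which $A$ occurs, and let $N$ be the number of true discoveries. Then $\mathrm EN_A=o(s)$ and $N\le N_A+|\mathcal R|/k_0$. If $N\le2N_A$, then $\mathrm{FNP}\ge1-2N_A/s$. Otherwise $0<N\le2|\mathcal R|/k_0$, so $\mathrm{FDP}\ge1-2/k_0$. The Bayes risk is thus at least $1-o(1)$. The empty rejection set has risk one, which gives the matching upper bound. ∎

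**Proof of Proposition 4.4.** Put $t_j=nu_j/(2\sqrt q)$ and $x=(1-\varepsilon/2)\sqrt{2L}$. Consider an active row with coefficient $\mathbf c$, where $\|\mathbf c\|^2=\beta^2\sim\theta$. Each half-sample mean has expectation $\mathbf c$ and covariance $(2/n)(\mathbf I+\mathbf c\mathbf c^T)$. Hence

$$\mathrm Et_j\le\{1-\varepsilon+o(1)\}\sqrt{2L},\qquad\mathrm{Var}(t_j)\le(2n\beta^2+q+3)/q=O(1).$$

So only $o_P(s)$ active rows have $t_j>x$.

For null rows, $t_j=D\langle\mathbf g_j,\mathbf g_j'\rangle/\sqrt q$. The vectors $\mathbf g_j,\mathbf g_j'$ are all independent standard normal, and the common factor $D$ depends only on the responses and tends to one in probability. Conditioning on $\mathbf g_j'$ shows that, for large $n$,

$$\Pr\{\langle\mathbf g_j,\mathbf g_j'\rangle/\sqrt q>(1-\varepsilon/3)\sqrt{2L}\}\ge\tfrac12\Pr\{N(0,1)>(1-\varepsilon/4)\sqrt{2L}\}\gg e^{-L}=s/p .$$

The number of null rows with $t_j>x$, divided by $s$, therefore tends to infinity in probability.

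On the scale of the $t_j$, any threshold at or above $x$ gives $\mathrm{FNP}=1-o_P(1)$. Any threshold below $x$ gives $\mathrm{FDP}=1-o_P(1)$. ∎

**Proof of Proposition 4.5.** Stack the $N=nq$ columns of the sample. Let $\mathbf G\in\mathbb R^{(p-1)\times N}$ and $\mathbf x,\mathbf x'\in\mathbb R^N$ be independent and standard normal. Let $Y_i$ be the coordinate of $\mathbf x$ belonging to the first column of observation $i$, plus independent $N(0,1)$ noise. For a unit vector $\mathbf w\in\mathbb R^{p-1}$ and $t>0$, define two models.

| Model | Row 1 | Rows $2,\dots,p$ |
|---|---|---|
| $A_{\mathbf w,t}$ | $\mathbf x^T$ | $(\mathbf I-\mathbf w\mathbf w^T)\mathbf G+t\mathbf w\mathbf x'^T$ |
| $A'_{\mathbf w,t}$ | $(\mathbf x+t\mathbf x')^T$ | $(\mathbf I-\mathbf w\mathbf w^T)\mathbf G+t\mathbf w\mathbf x^T$ |

Both satisfy (1) with $\mathbf V=\mathbf I$ and a positive definite $\mathbf U$. Under $A_{\mathbf w,t}$ only row 1 is active, with $\|\boldsymbol\mu\|^2=1$ and $\sigma^2=4$. Under $A'_{\mathbf w,t}$ row 1 is null, because the other rows determine $\mathbf x$.

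Average each model over a uniform $\mathbf w$, and call the mixtures $\bar A_t$ and $\bar A'_t$. For fixed $\mathbf v$, the law of $(\mathbf I-\mathbf w\mathbf w^T)\mathbf G+t\mathbf w\mathbf v^T$ is invariant under left orthogonal transformations. Its conditional law given its $N\times N$ Gram matrix thus depends on neither $t$ nor $\mathbf v$.

That Gram matrix is a Wishart matrix with $p-2\ge N$ degrees of freedom, shifted by $t^2\mathbf v\mathbf v^T$. The Wishart law has a density, so the effect of the shift vanishes in total variation as $t\to0$. Apply this conditionally on $(\mathbf x,\mathbf x')$ and the noise, and use dominated convergence. Also $(\mathbf x+t\mathbf x',Y_1,\dots,Y_n)$ converges in total variation to the nondegenerate Gaussian vector $(\mathbf x,Y_1,\dots,Y_n)$. Hence the total variation distance between $\bar A_t$ and $\bar A'_t$ tends to zero.

FDR control gives

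$$\mathrm E_{\bar A_t}\frac{|\mathcal R\setminus\{1\}|}{|\mathcal R|\vee1}\le\alpha,\qquad\mathrm E_{\bar A'_t}\frac{1(1\in\mathcal R)}{|\mathcal R|\vee1}\le\alpha .$$

The two ratios lie in $[0,1]$ and add to $1(\mathcal R\ne\emptyset)$. So $\Pr_{\bar A_t}(\mathcal R\ne\emptyset)\le2\alpha+\zeta$ for small $t$, and the same bound holds under $A_{\mathbf w,t}$ for some $\mathbf w$. ∎
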